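# A LOGARITHMIC LIMIT ON THE NUMBER OF STATE MOMENT CONSTRAINTS IN THE NUMERICAL APPROXIMATION OF ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the finite element error estimates for elliptic control problems with control bounds and finitely many state constraints extend when the number of constraints grows under mesh refinement. The constraints prescribe the moments up to degree $K$ of a fixed optimal state. Let $VK/|\log h|\to\theta$, where $V$ is a constant determined by a set on which the control bounds are inactive. For semilinear problems with sufficiently regular coefficients, under the second order sufficient condition, the discrete problem is feasible if $\theta<2$, and the order $h$ in $L^2$ persists if $\theta<1$. Both limits are sharp. For the Laplacian in any convex $C^{1,1}$ domain with algebraic boundary, we construct a linear-quadratic problem with smooth data which behaves as follows on every regular quasi-uniform family of meshes. The discrete problem is infeasible for $\theta>2$. For $0<\theta<2$, the $L^2$ error of the control is $h^{\min\{1,2-\theta\}+o(1)}$ and the error of the multiplier is $h^{2-2\theta+o(1)}$. For other boundaries we obtain the order $|\log h|$ of the largest feasible degree, but not its constant.

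**Mathematics Subject Classification.** 49M25, 49K20, 65N30, 41A17.

*Keywords and phrases:* Distributed control, integral state constraints, finite element method, error estimates, lower bounds, extremal polynomials.

## 1. INTRODUCTION

This paper deals with distributed control problems for elliptic equations in $\Omega\subset\mathbb R^n$, $n=2,3$, with bounds on the control and $m$ integral constraints on the state. Casas [4] analyzed their discretization by piecewise constant controls and piecewise linear states. Under a regularity assumption on the constraints and the second order sufficient condition, he proved that for $h<h_0$ the discrete problem is feasible and has a local solution with
$$\|\bar\lambda-\bar\lambda_h\|+\|\bar u-\bar u_h\|_{L^\infty(\Omega)}\le Ch^\sigma. \tag{1.1}$$
Here $\sigma=1$ in dimension two or for triangulations of nonnegative type, and $\sigma=1/2$ otherwise. Piecewise constant controls leave no room for an order higher than one. However, $C$ and $h_0$ depend on the constraints in an unspecified way. Since there are about $h^{-n}$ discrete unknowns, one might expect the results to remain true when $m$ grows like some negative power of $h$. We show that, for moment constraints, they can break down already when $m$ is of order $|\log h|^n$, and we locate the breakdown.

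We prescribe the moments of the state up to degree $K$, so that $m=\binom{K+n}{n}$. The prescribed values are those of a fixed optimal state, and therefore the continuous solution does not change with $K$. Let $\omega$ be a Lipschitz open set where the control bounds are inactive. Let $e^{VK}$ be the growth rate in $\Omega$ of the polynomials of degree $K$ bounded by one in $\omega$, and suppose that $VK/|\log h|\to\theta$. For the semilinear problems of [4], with slightly more regular coefficients, we prove feasibility for $\theta<2$ and the $L^2$ estimate of order $h$ for $\theta<1$.

We then construct a linear-quadratic problem for the Laplacian, with smooth data, which satisfies all the hypotheses of [4] for every $K$. If the boundary of $\Omega$ is algebraic, it has three thresholds, the same on every family of meshes allowed in [4]:

- estimate (1.1) with $\sigma=1$ holds for $\theta<1/2$ and fails for $\theta>1/2$;
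- the controls converge with order $h$, in $L^2$ and in $L^\infty$, for $\theta<1$, while for $1<\theta<2$ this order is lost and the multipliers blow up;
- the discrete problem is feasible for $\theta<2$ and infeasible for $\theta>2$.

The example is not exceptional. Along a subsequence of any sequence of meshes, the same conclusions hold for a residual set of continuous source terms.

The analysis in [4] extends that of Arada *et al.* [1], where there are no state constraints. Sharper estimates for a fixed finite number of pointwise constraints were obtained by Merino *et al.* [15] and Leykekhman *et al.* [13]. Infinitely many inequality constraints can be handled when there is a Slater point; see [6, 16]. Our constraints are equalities, so this tool is not available. To our knowledge, no sharp dependence on their number has been established before.

Some of the mechanisms are familiar from other fields. For the instability of moment problems see Talenti [20], and for the role of pointwise bounds in them see Lewis [12]. A degree proportional to the logarithm of the noise level appears in the extrapolation results of Demanet and Townsend [9]. Boyer *et al.* [3] study how many discrete eigenmodes can be controlled from a subdomain. The particular difficulty here is that the perturbation is the finite element error, which we are not free to choose. We must prove that it points out of the set of attainable moments on every mesh. We do so by combining Galerkin orthogonality with nonnegative polynomials that have a prescribed shape and an almost extremal decay in $\omega$.

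Section 2 introduces the problem and the constant $V$, and Section 3 contains the optimality conditions. The upper bounds for semilinear problems are proved in Section 4. The example and the lower bound are given in Section 5. In Section 6 the two are matched. The main results are Theorems 6.1 and 6.2.

## 2. THE CONTROL PROBLEM

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded convex open set with boundary $\Gamma$ of class $C^{1,1}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. The state $y_u$ solves
$$Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma,$$
where $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$ is uniformly elliptic. Given real numbers $\alpha<\beta$, we set
$$U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},\qquad J(u)=\int_\Omega L(x,y_u,u)\,dx.$$
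The functions $f$ and $L$ are of Carathéodory type and of class $C^2$ in $y$ and in $(y,u)$, respectively. We make the following assumptions.

**(A1)** $a_{ij}\in C^{1,1}(\bar\Omega)$, $0\le a_0\in C^{0,1}(\bar\Omega)$, $f(\cdot,0)\in L^\infty(\Omega)$ and $f_y\ge0$. Uniformly for $x\in\Omega$ and bounded $y$, the functions $f_y$ and $f_{yy}$ are bounded, $f_{yy}$ is Lipschitz in $y$, and $f_y$ is Lipschitz in $x$.

**(A2)** $L(\cdot,0,0)\in L^1(\Omega)$ and $L_{uu}\ge\lambda_L>0$. Uniformly for $x\in\Omega$ and bounded $(y,u)$, $|L_y|$ is dominated by a function of $L^{\bar p}(\Omega)$ with $\bar p>n$, $D^2_{(y,u)}L$ is bounded and Lipschitz in $(y,u)$, and $L_u$ is Lipschitz in $x$.

These are the assumptions of [4], with one more derivative of the coefficients of $A$ and the Lipschitz continuity of $f_y$ in $x$. The states of the controls of $U_{ad}$ are bounded in $W^{2,\bar p}(\Omega)\subset C^{0,1}(\bar\Omega)$. We fix $\bar u\in U_{ad}$, put $\bar y=y_{\bar u}$, and assume:

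**(A3)** $\bar u$ is Lipschitz, and $\alpha<\bar u<\beta$ in a nonempty open set $\omega\subset\Omega$ with Lipschitz boundary.

Let $\mathcal P_K$ be the space of polynomials of degree at most $K$, and $\pi_K$ the $L^2(\Omega)$ projection onto it. The control problems are
$$(\mathrm P^K)\qquad\min J(u)\quad\text{subject to}\quad u\in U_{ad},\quad\pi_K(y_u-\bar y)=0.$$
The constraint says that $y_u$ and $\bar y$ have the same moments up to degree $K$. A Lagrange multiplier is identified with a polynomial $\lambda\in\mathcal P_K$, so $\|\lambda\|$ is its Euclidean norm in an orthonormal basis.

For a compact set $E$ with $\bar\omega\subset E\subset\bar\Omega$ we define
$$V(E)=\sup\Big\{\tfrac1K\log\|Q\|_{C(\bar\Omega)}:\ K\ge1,\ Q\in\mathcal P_K,\ \|Q\|_{C(E)}\le1\Big\},\qquad V=V(\bar\omega). \tag{2.1}$$
This is the maximum over $\bar\Omega$ of the logarithm of Siciak's extremal function of $E$ [11], but only the definition will be used.

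Recall that a polynomial of degree $N$ in one variable which is bounded by one in $[-1,1]$ is bounded by the Chebyshev polynomial $T_N(\cosh\tau)\le e^{N\tau}$ at $\pm\cosh\tau$; see [2]. Applying this on the lines through the center of a ball contained in $\omega$, we see that $V<\infty$. For concentric balls $\omega\subset\Omega$ of radii $\rho$ and $1$, the same argument and the polynomials $T_K(x_1/\rho)$ give $V=\operatorname{arcosh}(1/\rho)$.

We close the section with two lemmas on polynomials. For an open set $D$ we write $D_\delta=\{x\in D:\operatorname{dist}(x,\partial D)>\delta\}$.

**Lemma 2.1.** *Let $D$ be a bounded open set with Lipschitz boundary and let $\ell>0$ be small enough. For every $\varepsilon>0$ there exist $\delta\in(0,\ell)$ and $C$ such that, for all $N$,*
$$|Q(x)|\le Ce^{\varepsilon N}\|Q\|_{L^2(D_\delta\cap B(x,2\ell))}\quad\text{if }Q\in\mathcal P_N\text{ and }\operatorname{dist}(x,D)\le\delta.$$

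*Proof.* By the cone property there is $c_D\in(0,1)$ such that every $x'\in\bar D$ has a unit vector $\nu$ with $B(x'+s\nu,c_Ds)\subset D$ for $0<s\le\ell$. Let $|x-x'|\le\delta$ and $s_0=3\delta/c_D\le\ell/2$. For $s_0\le s\le\ell$, the ball $B(x+s\nu,\delta)$ lies in $D_\delta\cap B(x,2\ell)$. Expanding $Q$ in Legendre polynomials on a cube inscribed in this ball, we get
$$|Q(x+s\nu)|\le C_\delta(N+1)^n\|Q\|_{L^2(D_\delta\cap B(x,2\ell))}.$$
Passing from $[s_0,\ell]$ to $s=0$ costs a factor $e^{N\tau}$, with $\cosh\tau=(\ell+s_0)/(\ell-s_0)$. It remains to take $\delta$ so small that $\tau\le\varepsilon/2$. □

**Lemma 2.2.** *For every $\varepsilon>0$ there exist a compact set $\Sigma\subset\omega$, a constant $C$ and linear maps $Z_K:\mathcal P_K\to C_0^\infty(\omega)$ such that, for all $K$ and all $\xi\in\mathcal P_K$,*
$$\operatorname{supp}Z_K\xi\subset\Sigma,\qquad\pi_KZ_K\xi=\xi,\qquad\|Z_K\xi\|_{C^3(\bar\Omega)}\le Ce^{(V+\varepsilon)K}\|\xi\|.$$

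*Proof.* Apply Lemma 2.1 to $\omega$ with $\varepsilon/3$. Take $\chi\in C_0^\infty(\omega)$, $\chi\ge0$, equal to one in $\omega_\delta$, and put $\Sigma=\operatorname{supp}\chi$ and $\|Q\|_\chi^2=(\chi Q,Q)$. Then
$$\|Q\|_{C(\bar\omega)}\le Ce^{\varepsilon K/3}\|Q\|_\chi\quad\forall Q\in\mathcal P_K.$$
Define $Z_K\xi=\chi Q$, where $Q\in\mathcal P_K$ solves $(\chi Q,q)=(\xi,q)$ for all $q\in\mathcal P_K$. By (2.1),
$$\|Q\|_\chi^2=(\xi,Q)\le Ce^{(V+\varepsilon/3)K}\|\xi\|\,\|Q\|_\chi.$$
Markov's inequality [2], on finitely many cubes contained in $\omega$ and covering $\Sigma$, gives $\|\chi Q\|_{C^3(\bar\Omega)}\le C(K+1)^6\|Q\|_{C(\bar\omega)}$. The three inequalities together prove the lemma. □

## 3. FIRST AND SECOND ORDER OPTIMALITY CONDITIONS

Given $\bar\lambda\in\mathcal P_{K_0}$, let $\mathcal L(u)=J(u)+(\bar\lambda,y_u-\bar y)$. For a control $u$, let $z_v$ and $\varphi_u$ in $H_0^1(\Omega)$ solve
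$$Az_v+f_y(\cdot,y_u)z_v=v,\qquad A^*\varphi_u+f_y(\cdot,y_u)\varphi_u=L_y(\cdot,y_u,u)+\bar\lambda.$$
By [4] (Ths. 2.2 and 2.3), $\mathcal L$ is of class $C^2$ in $L^\infty(\Omega)$. Its derivative at $\bar u$ is $\mathcal L'(\bar u)v=(d,v)$, with the Lipschitz function $d=L_u(\cdot,\bar y,\bar u)+\varphi_{\bar u}$. Moreover,
$$\mathcal L''(u)v^2=\int_\Omega\big[(L_{yy}-\varphi_uf_{yy})z_v^2+2L_{yu}z_vv+L_{uu}v^2\big]dx, \tag{3.1}$$
where the derivatives are evaluated at $(x,y_u,u)$. In particular $|\mathcal L''(u)v^2|\le C\|v\|^2$ for $u\in U_{ad}$.

The critical cone at $\bar u$ consists of the functions $v\in L^2(\Omega)$ such that $dv=0$, $\pi_{K_0}z_v=0$, $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$. Our last assumption is that $\bar u$ satisfies the sufficient conditions of [4] for one of the problems.

**(A4)** For some $K_0$ and some $\bar\lambda\in\mathcal P_{K_0}$, we have $(d,u-\bar u)\ge0$ for all $u\in U_{ad}$, and $\mathcal L''(\bar u)v^2>0$ for every nonzero critical $v$.

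The same conditions then hold for every $K\ge K_0$ with the same multiplier, because the critical cone only gets smaller. Notice also that $d=0$ in $\omega$.

The regularity assumption (3.1) of [4] asks for bounded variations of the control, supported where $\bar u$ stays away from the bounds, which are dual to the derivatives of the constraints. It holds for every $K$. Indeed, if $\{q_j\}$ is an orthonormal basis of $\mathcal P_K$, we can take $(A+f_y(\cdot,\bar y))Z_Kq_j$. Hence the multiplier is unique, and (1.1) applies to every fixed $K\ge K_0$.

We need quadratic growth in a form that allows infeasible controls and $L^2$ neighborhoods. The argument is a standard one; compare Casas and Tröltzsch [7].

**Lemma 3.1.** *Under (A1)–(A4) there exist $\mu,\varrho,C>0$ such that*
$$\mu\|u-\bar u\|^2\le J(u)-J(\bar u)+C\|\pi_{K_0}(y_u-\bar y)\|\quad\text{if }u\in U_{ad}\text{ and }\|u-\bar u\|\le\varrho.$$

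*Proof.* Put $G(u)=\pi_{K_0}(y_u-\bar y)$. If the statement is false, there are $u_k\in U_{ad}$ with $0<\rho_k=\|u_k-\bar u\|\to0$ and
$$J(u_k)-J(\bar u)+k\|G(u_k)\|<\rho_k^2/k.$$
We may suppose that $v_k=(u_k-\bar u)/\rho_k$ converges weakly to some $v$ in $L^2(\Omega)$. By Taylor's formula, for some $\hat u_k$ between $\bar u$ and $u_k$,
$$\rho_k(d,v_k)+\tfrac12\rho_k^2\mathcal L''(\hat u_k)v_k^2+(k-\|\bar\lambda\|)\|G(u_k)\|<\rho_k^2/k.$$
The first and third terms are nonnegative for large $k$, and the second is $O(\rho_k^2)$. Therefore $(d,v_k)\to0$, $G(u_k)/\rho_k\to0$ and $\limsup\mathcal L''(\hat u_k)v_k^2\le0$. The first two limits and the signs of $v_k$ show that $v$ is critical.

In (3.1), the terms containing $z_{v_k}$ converge, by compactness. The functions $L_{uu}(\cdot,y_{\hat u_k},\hat u_k)^{1/2}v_k$ converge weakly to $L_{uu}(\cdot,\bar y,\bar u)^{1/2}v$. Thus $\mathcal L''(\bar u)v^2\le0$, and (A4) gives $v=0$. But then $\liminf\mathcal L''(\hat u_k)v_k^2\ge\lambda_L$, a contradiction. □

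## 4. FINITE-ELEMENT APPROXIMATION OF $(\mathrm P^K)$

We use the discretization of [4]. The family $\{\mathcal T_h\}$ consists of shape regular, quasi-uniform simplicial triangulations of convex polytopes $\Omega_h\subset\Omega$, with boundary vertices on $\Gamma$ and $|\Omega\setminus\Omega_h|\le Ch^2$. Each $T\in\mathcal T_h$ is extended to a set $\hat T\supset T$ of diameter $O(h)$, in such a way that the sets $\hat T$ form a partition of $\Omega$.

The space $U_h$ consists of the functions that are constant on every $\hat T$. On it, the norms of $L^2(\Omega)$ and $L^2(\Omega_h)$ are uniformly equivalent. The function $\Pi_hu\in U_h$ takes on $\hat T$ the mean value of $u$ over $T$. The space $Y_h$ consists of the continuous piecewise linear functions vanishing outside $\Omega_h$, and $y_h(u)\in Y_h$ is the Galerkin approximation of $y_u$. The discrete problem is
$$(\mathrm P_h^K)\qquad\min J_h(u_h)=\int_{\Omega_h}L(x,y_h(u_h),u_h)\,dx,\quad u_h\in U_h\cap U_{ad},\quad\pi_K(y_h(u_h)-\bar y)=0.$$
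From now on constants are independent of $h$ and $K$.

By [4] (Lem. 4.4), see also [1, 5], the discrete states are uniformly bounded and
$$\|y_{u_h}-y_h(u_h)\|\le Ch^2\quad\forall u_h\in U_h\cap U_{ad}. \tag{4.1}$$
Since $y_h(u_h)=0$ outside $\Omega_h$, assumption (A2) and (4.1) give, for the same controls,
$$|J(u_h)-J_h(u_h)-c_h|\le Ch^2,\qquad c_h=\int_{\Omega\setminus\Omega_h}L(x,0,0)\,dx. \tag{4.2}$$
If $u$ is Lipschitz, then $\|u-\Pi_hu\|_\infty\le Ch\|u\|_{C^{0,1}}$. Subtracting from $\psi$ its mean value on each $T$, we obtain
$$|(u-\Pi_hu,\psi)|\le Ch^2\|u\|_{C^{0,1}}\big(\|\nabla\psi\|+\|\psi\|_\infty\big). \tag{4.3}$$
The difference $y_u-y_{\Pi_hu}$ solves a linear equation with right hand side $u-\Pi_hu$ and a bounded nonnegative zero order coefficient. By duality, (4.3) and (4.1) therefore imply
$$\|y_u-y_h(\Pi_hu)\|\le C_1h^2\quad\text{if }u\in U_{ad}\text{ and }\|u-\bar u\|_{C^{0,1}}\le1. \tag{4.4}$$

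The first question is the existence of feasible discrete controls. We correct the state instead of the control. In this way the continuous constraints are linear in the correction, and the nonlinearity imposes no restriction on $K$.

**Theorem 4.1.** *Assume (A1) and (A3). Let $\varepsilon>0$ and $\kappa=e^{(V+\varepsilon)K}$. There exist $c,C>0$ with the following property. If $\kappa h^2\le c$, $e\in\mathcal P_K$ and $\|e\|\le h^2$, then there is a function $v$ supported in $\omega$ such that $\bar u+v\in U_{ad}$,*
$$\|v\|_{C^{0,1}}\le C\kappa h^2\le1\qquad\text{and}\qquad\pi_K\big(y_h(\Pi_h(\bar u+v))-\bar y\big)=e.$$
*In particular, $(\mathrm P_h^K)$ is feasible.*

*Proof.* For $\xi\in\mathcal P_K$ with $\|\xi\|\le(C_1+1)h^2$, put $z=Z_K\xi$ and
$$v_\xi=Az+f(\cdot,\bar y+z)-f(\cdot,\bar y)=Az+z\int_0^1f_y(\cdot,\bar y+sz)\,ds.$$
By (A1) and Lemma 2.2, $v_\xi$ is supported in $\Sigma$ and $\|v_\xi\|_{C^{0,1}}\le C\kappa h^2$. On $\Sigma$, the control $\bar u$ stays at a positive distance from the bounds. So for small $c$ we have $\bar u+v_\xi\in U_{ad}$ and $\|v_\xi\|_{C^{0,1}}\le1$.

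The state of $\bar u+v_\xi$ is exactly $\bar y+z$. By (4.4), the continuous function
$$r(\xi)=\bar y+z-y_h(\Pi_h(\bar u+v_\xi))$$
satisfies $\|r(\xi)\|\le C_1h^2$. Since $\pi_Kz=\xi$, the equation to be solved is $\xi=e+\pi_Kr(\xi)$. Its right hand side maps the ball of radius $(C_1+1)h^2$ into itself, and Brouwer's theorem gives a solution. □

**Theorem 4.2.** *Assume (A1)–(A4) and let $\varepsilon>0$. There exist $c,C>0$ such that, if $K\ge K_0$ and $e^{(V+\varepsilon)K}h^2\le c$, then $(\mathrm P_h^K)$ has a local solution with*
$$\|\bar u-\bar u_h\|\le C\big(h+e^{(V+\varepsilon)K}h^2\big). \tag{4.5}$$

*Proof.* Let $u_h=\Pi_h(\bar u+v)$ be given by Theorem 4.1 with $e=0$. Then $\|u_h-\bar u\|\le C(h+\kappa h^2)$, which is less than $\varrho$ if $c$ is small. Let $\bar u_h$ minimize $J_h$ among the feasible controls with $L^2$ distance at most $\varrho$ from $\bar u$.

By (4.1), both $u_h$ and $\bar u_h$ violate the continuous constraints of degree $K_0$ by $O(h^2)$. Hence Lemma 3.1 and (4.2) give
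$$\mu\|\bar u_h-\bar u\|^2\le J(u_h)-J(\bar u)+Ch^2\le(d,u_h-\bar u)+C\|u_h-\bar u\|^2+Ch^2.$$
We have $(d,v)=0$, so (4.3) applied to $\bar u+v$ yields $|(d,u_h-\bar u)|\le Ch^2$. This proves (4.5). After reducing $c$, we have $\|\bar u_h-\bar u\|<\varrho$, and $\bar u_h$ is a local solution. □

## 5. LOWER BOUNDS FOR THE FEASIBLE CONTROLS OF $(\mathrm P_h^K)$

In the rest of the paper, $\omega$ is any nonempty open set with Lipschitz boundary and $\bar\omega\subset\Omega$. We choose $\bar u,d\in C^\infty(\mathbb R^n)$ such that
$$0<\bar u\le\tfrac12\ \text{ in }\omega,\quad\bar u=0\ \text{ outside }\omega,\qquad d=0\ \text{ in }\bar\omega,\quad d>0\ \text{ outside }\bar\omega.$$
Given $g\in C(\bar\Omega)$, we consider the data
$$-\Delta y_u=u+g,\qquad\alpha=0,\quad\beta=1,\qquad L=\tfrac12(u-u_d(x))^2,\quad u_d=\bar u-d. \tag{5.1}$$
Since $\bar u$ is the projection of $u_d$ onto $[0,1]$, it is the unique solution of $(\mathrm P^K)$ for every $K$. Assumptions (A1)–(A4) hold with $K_0=0$ and $\bar\lambda=0$, and $d$ is the function of Section 3.

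We say that $\Gamma$ is *algebraic* if it is contained in the zero set of a nonzero polynomial $b$, as it is for balls and ellipsoids. In this case we put $E=\bar\omega$. Otherwise we put $E=\bar\omega\cup\Gamma$ and $b=1$. In both cases let $W=V(E)$. Then
$$0<W\le V,\qquad\text{and }W=V\text{ if }\Gamma\text{ is algebraic}.$$
The positivity follows by considering a multiple of $(\operatorname{diam}\Omega)^2-|x-x_0|^2$ with $x_0\in\Omega\setminus E$.

Our aim is to establish the following property. It does not involve the cost, and it applies even if the control is left undiscretized, as in Hinze's method [10].

**(B)** For every $\varepsilon>0$ there exist $c,h_0,K_1>0$ such that, if $h<h_0$, $K\ge K_1$, $u\in U_{ad}$ and $\|\pi_K(y_h(u)-\bar y)\|\le ch^2$, then
$$\min\big\{\|u-\bar u\|_{L^1(\Omega)},\ \|u-\Pi_h\bar u\|_{L^1(\Omega)}\big\}\ge c\,h^2e^{(W-\varepsilon)K}.$$

**Theorem 5.1.** *(i) There exists $g\in C^\infty(\bar\Omega)$ such that (B) holds for every family of triangulations as in Section 4.*

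*(ii) In any such family, every sequence with $h\to0$ has a subsequence along which (B) holds for all $g$ in a residual subset of $C(\bar\Omega)$.*

The proof rests on three lemmas. Let $H=H^2(\Omega)\cap H_0^1(\Omega)$, let $S:L^2(\Omega)\to H$ be the inverse of $-\Delta$, and put $a(v,w)=(\nabla v,\nabla w)$. We denote by $R_h$ the Ritz projection onto $Y_h$ and by $I_h$ the nodal interpolation. Thus $y_u=S(u+g)$ and $y_h(u)=R_hy_u$. We shall use the classical estimates [5, 8, 18]
$$\|w-R_hw\|+h\|\nabla(w-R_hw)\|\le Ch^2\|w\|_{H^2},\qquad\|R_hw\|_\infty\le C\|w\|_{H^2}\quad\forall w\in H. \tag{5.2}$$
The central object is the form
$$\mathcal E_h(v,w)=a(v-R_hv,w)=a(v-R_hv,w-R_hw),\qquad|\mathcal E_h(v,w)|\le Ch^2\|v\|_{H^2}\|w\|_{H^2}.$$

The first lemma provides the test functions.

**Lemma 5.2.** *For every $\varepsilon\in(0,W)$ there exist disjoint nonempty open sets $\mathcal O_\varepsilon,\omega_\varepsilon^+\subset\Omega$, with $\bar\omega\subset\omega_\varepsilon^+$, independent of $g$ and of the meshes, with the following property. Given $\phi\in C_0^\infty(\mathcal O_\varepsilon)$ and $\eta>0$, there exist $C$ and, for all large $K$, functions $p_K\in H$ such that*
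$$\Delta p_K\in\mathcal P_K,\qquad\|p_K-\phi^2\|_{H^2}\le\eta,$$
$$p_K\ge-Ce^{-(W-\varepsilon)K}\ \text{ in }\Omega,\qquad p_K\le Ce^{-(W-\varepsilon)K}\ \text{ in }\omega_\varepsilon^+.$$

*Proof.* Take $N\geq1$ and $Q\in\mathcal P_N$ with $|Q|\le1$ on $E$ and $M=\|Q\|_{C(\bar\Omega)}\ge e^{(W-\varepsilon/4)N}$. Replacing $Q$ by a power, we may assume $\varepsilon N\ge\log8$ and $M^2>8$. Put $t(x)=Q(x)^2/M^2\in[0,1]$, $\gamma=\varepsilon/(4W)<1/4$, and
$$\mathcal O_\varepsilon=\{x\in\Omega:t(x)>1-\gamma/2,\ b(x)\ne0\},\qquad\omega_\varepsilon^+=\{x\in\Omega:|Q(x)|<2\}.$$
The first set is nonempty, because $t$ attains the value one in $\bar\Omega$ and the zero set of $b$ is nowhere dense. The sets are disjoint, because $t<1/2$ where $|Q|<2$.

Let $\psi:[0,1]\to[0,1]$ be smooth, zero in $[0,1-\gamma]$ and one in $[1-\gamma/2,1]$. Its Bernstein polynomials
$$\psi_k(t)=\sum_{j=0}^k\psi(j/k)\binom kjt^j(1-t)^{k-j}$$
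converge to $\psi$ in $C^2[0,1]$; see [14]. They also satisfy $0\le\psi_k(t)\le2^kt^{(1-\gamma)k}$. Since $(1-\gamma)(W-\varepsilon/4)\ge W-\varepsilon/2$, we get
$$0\le\psi_k(t(x))\le\big(8M^{-2(1-\gamma)}\big)^k\le e^{-2Nk(W-\varepsilon)}\quad\text{where }|Q(x)|<2. \tag{5.3}$$

We have $\phi/b\in C_0^\infty(\Omega)$ and $\phi^2\psi(t)=\phi^2$. Approximating $\phi/b$ in $C^2(\bar\Omega)$ by a polynomial $q$, we find that $r=(bq)^2$ satisfies $\|r\psi(t)-\phi^2\|_{H^2}\le\eta/2$. Set
$$k=\lfloor(K-\deg r)/(2N)\rfloor,\qquad P_K=r\,\psi_k(t)\in\mathcal P_K.$$
Then $P_K\ge0$ in $\bar\Omega$ and $P_K\to r\psi(t)$ in $C^2(\bar\Omega)$. By (5.3), $P_K\le Ce^{-(W-\varepsilon)K}$ where $|Q|<2$.

If $\Gamma$ is algebraic, $P_K$ vanishes on $\Gamma$ and we take $p_K=P_K$. Otherwise $|Q|<2$ near $\Gamma$, and we subtract from $P_K$ the harmonic function with the same boundary values. By the maximum principle, this function is bounded by $Ce^{-(W-\varepsilon)K}$. It tends to zero in $H^2(\Omega)$, because $P_K\to0$ in $C^2$ near $\Gamma$. □

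The second lemma says that $h^{-2}\mathcal E_h$ is asymptotically positive and local. Both facts are known in essence. For lower bounds of this kind see Lin *et al.* [21], and for the localization argument see Nitsche and Schatz [17].

**Lemma 5.3.** *(a) There exists $c_*>0$ such that*
$$\liminf_{h\to0}h^{-2}\min_{v_h\in U_h}\|v-v_h\|^2\ge c_*\|\partial_1v\|^2,\qquad\liminf_{h\to0}h^{-2}\mathcal E_h(p,p)\ge c_*\|\partial_1^2p\|^2$$
*for all $v,p\in C_0^\infty(\Omega)$.*

*(b) Let $p,\zeta\in C_0^\infty(\Omega)$, with $\zeta=1$ near $\operatorname{supp}p$. Then, for small $h$ and all $w\in H$,*
$$|\mathcal E_h(w,p)|\le C\big(h^2\|\zeta w\|_{H^2}+h^{5/2}\|w\|_{H^2}\big).$$

*Proof.* (a) Every $T$ contains a cube of side $ch$ with edges parallel to the axes. Integrating in this cube along the lines parallel to the first axis, we obtain, for every constant $s$,
$$\int_T|v-s|^2dx\ge c_*h^2|T|\min_T|\partial_1v|^2.$$
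Summation over $T$ gives a Riemann sum, and the first inequality follows. The same argument with $v=\partial_1p$ gives the second, because $\partial_1R_hp$ is constant on each $T$.

(b) The contribution of $\zeta w$ is bounded by the first term. The function $\tilde w=(1-\zeta)w$ vanishes in an open set $D\Subset\Omega$ containing $\operatorname{supp}p$. By (5.2), $v_h=R_h\tilde w$ satisfies
$$\|v_h\|_{L^2(D)}+h\|\nabla v_h\|_{L^2(D)}\le Ch^2\|w\|_{H^2}.$$
Take $\zeta_1\in C_0^\infty(D)$, $\zeta_1\ge0$, equal to one near $\operatorname{supp}p$. For small $h$ we have $a(v_h,I_h(\zeta_1v_h))=a(\tilde w,I_h(\zeta_1v_h))=0$. Also $|\zeta_1v_h|_{H^2(T)}\le C\|v_h\|_{H^1(T)}$, since $v_h$ is affine on $T$. Consequently
$$\begin{aligned}\int_\Omega\zeta_1|\nabla v_h|^2dx&=a\big(v_h,\zeta_1v_h-I_h(\zeta_1v_h)\big)-(v_h\nabla\zeta_1,\nabla v_h)\\&\le Ch\|v_h\|_{H^1(D)}^2+C\|v_h\|_{L^2(D)}\|\nabla v_h\|_{L^2(D)}\le Ch^3\|w\|_{H^2}^2.\end{aligned}$$
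Finally, $p-I_hp$ is supported where $\zeta_1=1$. Therefore
$$|\mathcal E_h(\tilde w,p)|=|a(v_h,p-I_hp)|\le Ch^{5/2}\|w\|_{H^2}.\qquad\square$$

The third lemma reduces (B) to a sign condition on the finite element error of $\bar y$.

**Lemma 5.4.** *Suppose that there are arbitrarily small $\varepsilon>0$ for which some $\phi\in C_0^\infty(\mathcal O_\varepsilon)$ satisfies*
$$\limsup_{h\to0}h^{-2}\mathcal E_h(\bar y,\phi^2)<0. \tag{5.4}$$
*Then (B) holds.*

*Proof.* Fix such $\varepsilon$ and $\phi$, and take $c_0>0$ with $\mathcal E_h(\bar y,\phi^2)\le-5c_0h^2$ for small $h$. Let $u\in U_{ad}$ satisfy $\|\pi_K(y_h(u)-\bar y)\|\le ch^2$, where $c\le1$ will be chosen below.

We first show that, uniformly in such $u$,
$$|\mathcal E_h(y_u-\bar y,\phi^2)|\le c_0h^2\quad\text{for }h\text{ small and }K\text{ large}. \tag{5.5}$$
Consider any sequence of such controls $u_i$, with $h_i\to0$ and $K_i\to\infty$. If $u$ is a weak limit point, then $y_u-\bar y$ is orthogonal to all polynomials, so $u=\bar u$. Thus $u_i\rightharpoonup\bar u$, and $w_i=y_{u_i}-\bar y$ tends to zero in $H_0^1(\Omega)$.

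In $\mathcal O_\varepsilon$ we have $\bar u=0\le u_i\le1$, so weak convergence implies $\|u_i\|_{L^2(\mathcal O_\varepsilon)}\to0$. For $\zeta\in C_0^\infty(\mathcal O_\varepsilon)$ equal to one near $\operatorname{supp}\phi$, it follows that
$$\|\zeta w_i\|_{H^2}\le C\|\Delta(\zeta w_i)\|\to0.$$
Now (5.5) follows from Lemma 5.3(b).

Next let $p_K$ be given by Lemma 5.2. Since $\Delta p_K\in\mathcal P_K$,
$$\begin{aligned}(u-\bar u,p_K)=a(y_u-\bar y,p_K)={}&\mathcal E_h(\bar y,\phi^2)+\mathcal E_h(y_u-\bar y,\phi^2)+\mathcal E_h(y_u,p_K-\phi^2)\\&-\big(\pi_K(y_h(u)-\bar y),\Delta p_K\big).\end{aligned}$$
The third term is at most $C\eta h^2$, with $C$ independent of $\eta$ and $u$. For small $h$, both $\bar u$ and $\Pi_h\bar u$ vanish outside $\omega_\varepsilon^+$. So (4.3) also gives
$$|(\bar u-\Pi_h\bar u,p_K)|=|(\bar u-\Pi_h\bar u,p_K-\phi^2)|\le C\eta h^2.$$
We choose $\eta$ so that both bounds are at most $c_0h^2$. Then we choose $c$ so that the fourth term is at most $c_0h^2$, which is possible because $\|\Delta p_K\|$ is bounded. We obtain
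$$(u-\tilde u,p_K)\le-c_0h^2\quad\text{for }\tilde u=\bar u\text{ and for }\tilde u=\Pi_h\bar u.$$

Outside $\omega_\varepsilon^+$ we have $u-\tilde u\ge0$. Hence the pointwise bounds of Lemma 5.2 give
$$(u-\tilde u,p_K)\ge-Ce^{-(W-\varepsilon)K}\|u-\tilde u\|_{L^1(\Omega)}.$$
The last two inequalities prove (B), after reducing $c$ if necessary. □

*Proof of Theorem 5.1.* (i) Take $\varepsilon_j\to0$ and distinct points $x_j\in\mathcal O_{\varepsilon_j}$. After passing to a subsequence, they converge to a point different from all of them. So there are pairwise disjoint balls $B_j\subset\mathcal O_{\varepsilon_j}$. Choose $0\ne\phi_j\in C_0^\infty(B_j)$ and $s_j>0$ with $s_j\|\phi_j^2\|_{C^j}\le2^{-j}$, and define
$$\bar y=-\sum_js_j\phi_j^2,\qquad g=-\Delta\bar y-\bar u.$$
These functions are smooth and independent of the meshes, and $\bar y$ is the state of $\bar u$. The function $\bar y+s_j\phi_j^2$ vanishes in $B_j$. Hence Lemma 5.3(b) gives, for each fixed $j$,
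$$\mathcal E_h(\bar y,\phi_j^2)=-s_j\mathcal E_h(\phi_j^2,\phi_j^2)+O(h^{5/2}).$$
Since $\partial_1^2(\phi_j^2)\not\equiv0$, Lemma 5.3(a) yields (5.4) for every family of triangulations.

(ii) The forms $h^{-2}\mathcal E_h$ are uniformly bounded on the separable space $H$. Along a subsequence they converge pointwise to a bounded form $\mathcal E$. For $\varepsilon\in(0,W)$, consider the closed set
$$\mathcal N_\varepsilon=\{g\in C(\bar\Omega):\mathcal E(S(\bar u+g),\phi^2)\ge0\ \ \forall\phi\in C_0^\infty(\mathcal O_\varepsilon)\}.$$
By Lemma 5.4, property (B) holds for $g\notin\bigcup_{j>1/W}\mathcal N_{1/j}$. It is therefore enough to prove that $\mathcal N_\varepsilon$ has empty interior.

Suppose that it contains the closed ball of center $g_0$ and radius $s>0$, and put $y_0=S(\bar u+g_0)$. Fix $0\ne\phi\in C_0^\infty(\mathcal O_\varepsilon)$ and let $p_j=\phi^2\sin^2(jx_1)$. Testing $g=g_0+s\Delta p_j/\|\Delta p_j\|_\infty$ with $p_j$, we obtain
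$$s\,\mathcal E(p_j,p_j)\le\|\Delta p_j\|_\infty\,\mathcal E(y_0,p_j)\le Cj^2\,\mathcal E(y_0,\phi^2).$$
In the last step we used that $\phi^2-p_j=(\phi\cos jx_1)^2$ and $g_0\in\mathcal N_\varepsilon$. On the other hand, Lemma 5.3(a) gives $\mathcal E(p_j,p_j)\ge cj^4$ for large $j$, a contradiction. □

## 6. EXACT ORDERS OF CONVERGENCE

In this section the data are given by (5.1), and the source and the meshes are as in part (i) or part (ii) of Theorem 5.1. The feasible set of $(\mathrm P_h^K)$ decreases with $K$. Let $K^*(h)$ be the supremum of the degrees for which it is nonempty.

**Theorem 6.1.** *We have*
$$\frac2V\le\liminf_{h\to0}\frac{K^*(h)}{|\log h|}\le\limsup_{h\to0}\frac{K^*(h)}{|\log h|}\le\frac2W.$$
*In particular, if $\Gamma$ is algebraic, the largest number of constraints for which the discrete problem is feasible is*
$$\binom{K^*(h)+n}{n}=\frac{1+o(1)}{n!}\Big(\frac{2|\log h|}{V}\Big)^n.$$

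*Proof.* Theorem 4.1 gives feasibility whenever $e^{(V+\varepsilon)K}h^2\le c$. Conversely, if $(\mathrm P_h^K)$ is feasible, with $h<h_0$ and $K\ge K_1$, then (B) gives $ch^2e^{(W-\varepsilon)K}\le|\Omega|$. Take logarithms, and let first $h$ and then $\varepsilon$ tend to zero. □

When it is feasible, $(\mathrm P_h^K)$ is a strictly convex quadratic program with affine constraints. It then has a unique solution $\bar u_h$ and at least one multiplier $\bar\lambda_h\in\mathcal P_K$. This means that $\bar u_h$ minimizes $J_h(u_h)+(\bar\lambda_h,y_h(u_h)-\bar y)$ over $U_h\cap U_{ad}$, or equivalently
$$\bar u_h=\operatorname{Proj}_{[0,1]}\Pi_h(u_d-\varphi_h),\qquad\varphi_h=R_hS\bar\lambda_h. \tag{6.1}$$
We can now prove the main result.

**Theorem 6.2.** *Let $\Gamma$ be algebraic, and let $K=K(h)$ satisfy $VK/|\log h|\to\theta\in(0,2)$. Then, for any choice of the multipliers,*
$$\|\bar u-\bar u_h\|=h^{\min\{1,\,2-\theta\}+o(1)},\qquad\|\bar\lambda-\bar\lambda_h\|=h^{2-2\theta+o(1)}. \tag{6.2}$$
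*If $\theta<1$, then moreover $ch\le\|\bar u-\bar u_h\|_\infty\le Ch$ for small $h$.*

*Proof.* We compare $\bar u_h$ with the minimizer of $J_h$ in the absence of state constraints, which is $u_h^0=\max\{0,\Pi_hu_d\}$. If $T$ does not meet $\omega$, then $u_h^0=\Pi_h\bar u=0$ on $T$. If $T$ meets $\omega$, then $0\le d\le Ch^2$ on $T$, because $d$ and $\nabla d$ vanish at a point of $T$. Therefore
$$\|u_h^0-\Pi_h\bar u\|_\infty\le Ch^2,\qquad0\le u_h^0-\Pi_hu_d\le Ch^2\ \text{ on the simplices meeting }\omega. \tag{6.3}$$
For $u_h\in U_h\cap U_{ad}$ we have
$$J_h(u_h)-J_h(u_h^0)=\tfrac12\|u_h-u_h^0\|_{L^2(\Omega_h)}^2+\int_{\Omega_h}(u_h^0-\Pi_hu_d)(u_h-u_h^0)\,dx, \tag{6.4}$$
and the last integral is nonnegative.

*Upper bounds.* Let $\kappa=e^{(V+\varepsilon)K}$, with $\varepsilon$ so small that $\kappa h^2\to0$. For $e\in\mathcal P_K$ with $\|e\|\le h^2$, let $u_h^e=\Pi_h(\bar u+v)$ be given by Theorem 4.1. The difference $u_h^e-u_h^0$ is bounded by $C\kappa h^2$, and it vanishes on the simplices that do not meet $\omega$. So (6.3) and (6.4) give
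$$J_h(u_h^e)\le J_h(u_h^0)+C\kappa^2h^4.$$
By the definition of the multiplier,
$$c\|\bar u_h-u_h^0\|^2\le J_h(\bar u_h)-J_h(u_h^0)\le C\kappa^2h^4+(\bar\lambda_h,e).$$
Taking $e=0$, and then $e=-h^2\bar\lambda_h/\|\bar\lambda_h\|$ if $\bar\lambda_h\neq0$, we obtain
$$\|\bar u_h-u_h^0\|\le C\kappa h^2,\qquad\|\bar\lambda_h\|\le C\kappa^2h^2. \tag{6.5}$$

*Lower bounds.* Since $K\to\infty$, property (B) and (6.3) give, for small $\varepsilon$ and $h$,
$$\|\bar u_h-u_h^0\|\ge ch^2e^{(V-\varepsilon)K}.$$
By (4.4) and (6.3), $\|y_h(u_h^0)-\bar y\|\le Ch^2$. Using the multiplier again,
$$c\|\bar u_h-u_h^0\|^2\le J_h(\bar u_h)-J_h(u_h^0)\le(\bar\lambda_h,y_h(u_h^0)-\bar y)\le Ch^2\|\bar\lambda_h\|.$$
Hence $\|\bar\lambda_h\|\ge ch^2e^{2(V-\varepsilon)K}$. Since $\varepsilon$ is arbitrary and $\bar\lambda=0$, this and (6.5) prove the second relation of (6.2).

For the first relation, the upper bound follows from (6.5) and $\|\bar u-u_h^0\|_\infty\le Ch$. The lower bound follows from (B) and from $\|\bar u-\bar u_h\|\ge ch$, which is Lemma 5.3(a).

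*The maximum norm.* Only the upper bound remains to be proved. Fix $\theta'\in(\theta,1)$. By (6.5) and Lemma 2.1 with $D=\Omega$, for small $h$,
$$\|\bar u_h-u_h^0\|\le h^{2-\theta'},\qquad\|\bar\lambda_h\|_\infty\le h^{2-2\theta'}.$$
Put $\varphi=S\bar\lambda_h$. Elliptic regularity and (5.2) give $\|\varphi\|_{C^{0,1}}+\|\varphi_h\|_\infty\le Ch^{2-2\theta'}\to0$.

Fix $\ell$ as in Lemma 2.1 for $\omega$, with $6\ell<\operatorname{dist}(\omega,\Gamma)$. The interior estimate of Schatz and Wahlbin [19] states that, for open sets $D\Subset D'\Subset\Omega$ and small $h$,
$$\|\varphi-R_h\varphi\|_{L^\infty(D)}\le C\big(|\log h|\,\|\varphi-I_h\varphi\|_{L^\infty(D')}+\|\varphi-R_h\varphi\|\big).$$
Since $3-2\theta'>2-\theta'$, we deduce that
$$|\varphi(x)-\Pi_h\varphi_h(x)|\le Ch^{3-2\theta'}|\log h|\le h^{2-\theta'}\quad\text{if }\operatorname{dist}(x,\omega)\le\ell. \tag{6.6}$$

Near such a point $x$, we approximate $\varphi$ by a polynomial. The linear map
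$$q\mapsto\Delta\big((16\ell^2-|\cdot-x|^2)q\big)$$
is injective on $\mathcal P_K$ by the maximum principle, hence onto. So in $B(x,4\ell)$ the function $\varphi$ is the sum of a polynomial of degree at most $K+2$, which vanishes on the sphere, and a harmonic function bounded by $\|\varphi\|_\infty\le1$. In $B(x,2\ell)$, this harmonic function differs from its Taylor polynomial of degree $N$ by at most $C(3/4)^N$. Consequently there is $C_2$ such that, with $N=\lceil C_2|\log h|\rceil$, some $Q_x\in\mathcal P_N$ satisfies
$$|\varphi-Q_x|\le Ch^2\quad\text{in }B(x,2\ell).$$

Let $\delta$ be given by Lemma 2.1 for $\varepsilon=(1-\theta')/C_2$. In $\omega_\delta$ we have $c\le\Pi_hu_d\le1/2$ for small $h$. So the projection in (6.1) is inactive there, and $\bar u_h-u_h^0=-\Pi_h\varphi_h$. Together with (6.6), this gives $\|\varphi\|_{L^2(\omega_\delta)}\le Ch^{2-\theta'}$. Applying Lemma 2.1 to $Q_x$, we find
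$$|\varphi(x)|\le Ch^2+Ce^{\varepsilon N}h^{2-\theta'}\le Ch\quad\text{if }\operatorname{dist}(x,\omega)\le\delta.$$
At these points, (6.1) and (6.6) give $|\bar u_h-u_h^0|\le|\Pi_h\varphi_h|\le Ch$. At the remaining points $\Pi_hu_d\le-c$ for small $h$, and then $\bar u_h=u_h^0=0$ because $\|\varphi_h\|_\infty\to0$. Thus $\|\bar u-\bar u_h\|_\infty\le Ch$. □

Theorems 6.1 and 6.2 give the three thresholds $1/2$, $1$ and $2$ announced in the introduction. They also show that $V$ cannot be replaced by a smaller number in Theorems 4.1 and 4.2. The logarithmic limit is due to the active control bounds: if (A3) holds with $\omega=\Omega$, then $V=0$, and Theorem 4.2 gives the order $h$ whenever $K=O(|\log h|)$, with any constant.

The limit can be removed by relaxing the discrete constraints to $\|\pi_K(y_h(u_h)-\bar y)\|\le\tau h^2$. If $\tau\ge C_1$ is fixed, then $\Pi_h\bar u$ is feasible by (4.4). The proof of Theorem 4.2 with $v=0$ then gives a local solution with $\|\bar u-\bar u_h\|\le Ch$, uniformly in $K\ge K_0$. This is the right order of tolerance, because (B) shows that in the example the limit $K\le C|\log h|$ remains in force when $\tau$ is small.

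We have not decided what happens exactly at the three thresholds, where the terms $o(1)$ matter. Nor have we determined the constant in Theorem 6.1 when $\Gamma$ is not algebraic.
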